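\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\vmu}{{\bm\mu}}
\newcommand{\vlambda}{{\bm\lambda}}
\newcommand{\vxi}{{\bm\xi}}
\newcommand{\w}{{\bm w}}
\newcommand{\ex}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator*{\opt}{opt}

\title{The Limits of Pure Exploration by Solving Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As the error probability $\delta$ vanishes, the sample complexity of pure exploration is given by the value of a zero-sum game, and a best-response oracle is enough to attain it. Can richer games and stronger oracles do the same at finite confidence, for every bandit structure?

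We prove, without any complexity assumption, that they cannot. For each $\eps>0$ there is $c>0$ such that every game with $K^c$ alternating moves and size $2^{K^c}$ has the same value on two $K$-armed best arm problems that share their leading term, and whose optimal lower-order terms are at most $K^\eps$ and at least $K^{1-\eps}$. Every sampling rule that solves up to $2^{K^c}$ such games pays $K^{1-\eps}$ on some problem where $K^\eps$ suffices.

The price of exploring through such oracles is therefore a factor $K^{1\pm o(1)}/\ln(1/\delta)$ whenever $\ln(1/\delta)\le K$. Best response already achieves this factor, and games with polynomially many moves remove it. For explicitly described problems with linear-time best response, approximating the lower-order term within $K^{1-\eps}$ is PSPACE-hard.
\end{abstract}

\section{Introduction}

A pure exploration algorithm samples the arms of a bandit until it can answer a question about their means. A problem consists of a known set $\M$ of $K$-armed models, which we identify with their mean vectors, and a correct answer $i^*(\vmu)$ for each $\vmu\in\M$. An algorithm is $\delta$-correct if on every model it stops and gives a wrong answer with probability at most $\delta$. Write $\tau$ for its stopping time, $d$ for the Kullback-Leibler divergence between arms, and $\kl$ for the binary relative entropy. Every $\delta$-correct algorithm satisfies \cite{GK16}
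\begin{equation}\label{eq:game}
\ex_\vmu[\tau]\ge\frac{\kl(\delta,1-\delta)}{D_\vmu},
\qquad
D_\vmu=\sup_{\w\in\triangle_K}D_\vmu(\w),
\qquad
D_\vmu(\w)=\inf_{\substack{\vlambda\in\M\\ i^*(\vlambda)\ne i^*(\vmu)}}\sum_{k=1}^Kw^kd(\mu^k,\lambda^k).
\end{equation}
The number $D_\vmu$ is the value of the Pure Exploration Game \cite{DK19}.

Degenne, Koolen and M\'enard \cite{DKM19} attain \eqref{eq:game} for general $\M$ and $i^*$, up to an explicit lower-order term, by letting two no-regret learners play this game. They arrange their algorithms along a hierarchy of oracles (min, max-min, max-max-min), and obtain their best bound from the strongest one. They end by pointing to general lower bounds with lower-order terms as a route to the optimal complexity at all confidence levels.

These terms can dominate. If one arm has mean $3/4$ and the others are known to have mean $1/4$, then $D_\vmu$ is a constant, but order $K+\ln(1/\delta)$ samples are needed \cite{SJR17}. Other structures let the learner find the good arm in far fewer than $K$ samples, and \eqref{eq:game} does not see the difference. Two questions follow. Is there a richer game whose value gives the lower-order term of every problem? Can a sampling rule attain that term by climbing high enough in the hierarchy of oracles?

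\paragraph{Our contributions.}
Both answers are negative, by essentially the largest possible margin. We work with structured best arm problems in which $D_\vmu=\frac12\ln3$ for every model. Their optimal lower-order term always lies between $0$ and $25K$.
\begin{itemize}[nosep,leftmargin=1.5em]
\item No game with $K^c$ moves separates the problems where this term is at most $K^\eps$ from those where it is at least $K^{1-\eps}$. No sampling rule built on such games gets below $K^{1-\eps}$ on all problems of the first kind, whatever stopping rule accompanies it (Theorem~\ref{th:main}). These statements are unconditional and allow unlimited computation.
\item The obstruction persists when $\M$ is given explicitly and best response takes linear time. Separating the two kinds of problem is then PSPACE-complete (Theorem~\ref{th:explicit}).
\item At confidence $\ln(1/\delta)\approx K^\alpha$, the best competitive ratio available through these oracles is $K^{1-\alpha\pm o(1)}$, and the weakest oracle attains it (Corollary~\ref{cor:price}). Games with $K^{O(1)}$ moves give the optimal lower-order term up to constants (Proposition~\ref{prop:deep}). The number of moves that a general theory needs is thus polynomial in $K$.
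\end{itemize}

\paragraph{Related work.}
The game approach has been extended to linear \cite{DMSV20} and combinatorial \cite{JMKK21} bandits, and Track-and-Stop now also has finite-confidence guarantees \cite{PBC25}. Sharp or nearly sharp lower-order terms are known for particular structures, including unstructured best arm identification \cite{SJR17,CLQ17,AKL26}. For linear bandits, the bounds of \cite{KJKJ20} add a Gaussian width to \eqref{eq:game}. For general structures the main candidate is the decision-estimation coefficient \cite{FKQR21}, which is again the value of a short game. Its upper and lower bounds differ by an estimation term such as $\ln|\M|$. Chen et al.\ \cite{CFHQRX24} narrow this gap for convex classes.

The closest negative results are those of Brukhim, Pacchiano, Dud\'ik and Schapire \cite{BPDS25}. They rule out combinatorial dimensions of finite character, a class that does not contain min-max values in general. They also exhibit a class where two noiseless pulls suffice, but where no learner runs in time polylogarithmic in the number of arms unless RP${}={}$NP. A satisfiability oracle removes that difficulty, as does time polynomial in the number of arms. Our lower bound survives both.

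Several of our tools are borrowed. Arms that reveal the location of the best arm appear in \cite{AKS11,BPDS25}, and addresses that are hard to read appear in the cheat sheets of \cite{ABK16}. Compressing an interactive proof into a short randomised test goes back to \cite{FK97}. We use the XOR combination of \cite{SV03}, and secret sharing in the spirit of zero-knowledge PCPs \cite{KPT97}. Lemma~\ref{lem:circuit} is a quantitative form of the separation of Aiello, Goldwasser and H{\aa}stad \cite{AGH90}. We prove the form we need with Razborov's encoding method \cite{Raz95} and random projections \cite{RST15}. The main new ingredient is the embedding of Theorem~\ref{th:embed}.

\section{Finite confidence lower bounds for game-solving algorithms}

\subsection{Model: needle problems and game oracles}

Arms are Bernoulli with means in $\{1/4,1/2,3/4\}$, and $0<\delta\le1/4$ throughout.

\begin{definition}
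A \emph{needle problem} is a best arm problem whose arms are divided into at least three \emph{targets} and any number of \emph{hints}. In every $\vmu\in\M$, one target has mean $3/4$, the other targets have mean $1/4$, and each hint has mean $1/4$ or $1/2$. Each target is best in some model. The problem is \emph{paired} if the targets are partitioned into pairs and exchanging the two means within a pair maps $\M$ to itself.
\end{definition}

The Pure Exploration Game of a needle problem is solved by putting all weight on the best arm. Its value is $D=d(3/4,1/4)=\frac12\ln3$ for every $\vmu$, since no divergence between two of the three means is larger. We define the \emph{overhead} of a $\delta$-correct algorithm as
\[
\max_{\vmu\in\M}\ex_\vmu[\tau]-\frac{\kl(\delta,1-\delta)}{D},
\]
and let $X(\M,\delta)$ be its infimum over all $\delta$-correct algorithms. This is the optimal lower-order term.

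\begin{definition}
A \emph{$(j,Q)$-game} is an expression
\[
F(\M)=\opt_{y_1\in\{0,1\}^Q}\cdots\opt_{y_j\in\{0,1\}^Q}f(y_1,\dots,y_j;\M),
\]
where each $\opt$ is a max or a min. For fixed moves, the payoff $f\in[-\infty,\infty]$ is any function of the answers to at most $Q$ adaptive questions of the form ``is $\vlambda\in\M$?''. To \emph{solve} the game is to obtain its lexicographically first optimal move $y_1$.

A \emph{$(j,Q)$-rule} is a randomised sampling rule that receives $Q$ bits of advice, which may depend arbitrarily on $\M$. Apart from this advice and its rewards, it learns about $\M$ only by solving $(j,Q)$-games of its choice. It solves at most $Q$ of them during its first $K$ pulls. Its computation is unrestricted.
\end{definition}

Best response is a game with one move, the alternative model. The max-min and max-max-min oracles of \cite{DKM19} are games with two and three moves, once allocations and means are written with finitely many digits. The same holds for the offset decision-estimation coefficient \cite{FKQR21}. We will take $Q$ exponentially large. A move can then specify real vectors to exponentially many digits, or a mixture of exponentially many models.

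\subsection{Ingredients}

\paragraph{Search and verification.}
The overhead measures the cost of finding the best arm. Let $N^*$ be the number of pulls of that arm up to time $\tau$. In a paired problem, let $\theta$ be the first time at which the sampling rule pulls either arm of the best pair. We regard sampling rules as continuing after $\tau$.

\begin{lemma}\label{lem:search}
Let $\M$ be a needle problem and $s\ge1$ an integer.
\begin{enumerate}[nosep,label=(\alph*)]
\item If some sampling rule pulls the best arm within $s$ pulls with probability at least $1/4$ on every model, then $X(\M,\delta)\le25s$. In particular $X(\M,\delta)\le25K$.
\item Every $\delta$-correct algorithm has overhead at least $\frac12\max_\vmu\ex_\vmu[\tau-N^*]$.
\item If $\M$ is paired and a $\delta$-correct algorithm has $\pr_\vmu(\theta\le s)\le1/4$ for some $\vmu\in\M$, then its overhead is at least $s/8$.
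\end{enumerate}
\end{lemma}

\paragraph{Games against chance.}
An $n$-round \emph{table} is a function $A:\{0,1\}^{2n}\to\{0,1\}$. In round $i$, Merlin chooses a bit $x_i$ and then Arthur tosses a fair public coin $r_i$. The play $z=(x_1,r_1,\dots,x_n,r_n)$ is \emph{accepted} if $A(z)=1$. Let $\val(A)$ be the largest acceptance probability that Merlin can achieve. Shallow circuits that read the entries of $A$ cannot estimate this value, even at doubly exponential size. Our circuits have AND and OR gates of unbounded fan-in, and negations are free.

\begin{lemma}\label{lem:circuit}
Let $L$ be a sufficiently large integer, $1\le h\le L$ and $n\ge20h(\log_2L)^2$. Let $\Psi$ be a function on $n$-round tables. Suppose that one circuit of depth $h$ with at most $2^L$ gates computes the indicators of all level sets of $\Psi$. Then $\Psi(A)=\Psi(A')$ for some tables with $\val(A)\le1/4$ and $\val(A')=1$.
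\end{lemma}

\paragraph{Explicit structures.}
A \emph{block description} presents $\M$ as a union of product sets, each with a fixed best arm. A product set is given by a partition of the arms into blocks, together with the list of allowed mean vectors for each block. Best response then takes a number of additions and comparisons linear in the length of the description, since one can minimise block by block in each product set.

\subsection{Proof scheme and sample complexity result}

We turn a table $A$ into a needle problem whose hints encode the address of the best pair, one bit $b$ at a time. The hints are easy to read when Merlin is likely to lose, and useless when he always wins.

\emph{Step 1: a code with one private cell.} Given an accepted play, write down each prefix that ends with a coin, twice. If $b=1$, flip the last coin in the second copy. When Merlin always wins, the environment may use fair coins, and then no single cell carries information about $b$. When he is likely to lose, every accepted play contains lucky coins. The average increment of Merlin's value over the cells is then positive for $b=0$ and zero for $b=1$.

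\emph{Step 2: amplification.} Shuffling $m$ such codewords hides $b$ only until two cells of one codeword are found, after about $\sqrt m$ pulls. We combine codewords along a point-line incidence graph so that any $t$ cells are private, while a random cell remains informative in the losing case. Shuffling now hides $b$ for about $m^{t/(t+1)}$ pulls.

\emph{Step 3: easy best response.} Optimising over shuffled codewords is a matching problem with no evident efficient solution. We therefore store the computation that produced them in further arms, secret-shared, with a separate copy of each variable for each constraint. The constraints become independent. The environment can now cheat by making copies disagree, but we arrange that any disagreement itself reveals $b$.

Appendix~\ref{app:embed} carries out these steps and proves the following statement. Implicit constants depend only on $\eps$.

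\begin{theorem}\label{th:embed}
For every $\eps\in(0,1/2)$ there is $c_0>0$ such that the following holds for all large $K$. Let $n=\lfloor K^{c_0}\rfloor$ and $s=\lceil8K^{1-\eps}\rceil$. Each $n$-round table $A$ defines a paired needle problem $\M_A$ with $K$ arms, whose targets and pairs do not depend on $A$, such that:
\begin{enumerate}[nosep,label=(\roman*)]
\item if $\val(A)\le1/4$, some sampling rule pulls the best arm within $K^\eps/25$ pulls with probability at least $1/2$ on every model;
\item if $\val(A)=1$, every sampling rule has $\pr_\vmu(\theta\le s)\le1/8$ for some $\vmu\in\M_A$;
\item membership of a given vector in $\M_A$ is decided by reading $K^{O(1)}$ entries of $A$.
\end{enumerate}
If $A$ is given by a circuit with at most $n$ gates of fan-in two, then a variant of $\M_A$ satisfies (i) and (ii) and has a block description, with blocks of at most $15/\eps$ arms, computable in time $K^{O(1)}$.
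\end{theorem}

Call a needle problem \emph{easy} if $X(\M,\delta)\le K^\eps$ for all $\delta\le1/4$, and \emph{hard} if $X(\M,\delta)\ge K^{1-\eps}$ for all $\delta\le1/4$. By Lemma~\ref{lem:search}, $\M_A$ is easy in case (i) and hard in case (ii). By (iii), a game on $\M_A$ is a shallow circuit on $A$. Lemma~\ref{lem:circuit} then leads to our main result, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1/2)$ there is $c>0$ such that the following holds for all large $K$, with $j=\lfloor K^c\rfloor$ and $Q=2^j$.
\begin{enumerate}[nosep,label=(\alph*)]
\item For every $(j,Q)$-game $F$ there are an easy problem $\M$ and a hard problem $\M'$, both with $K$ arms, such that $F(\M)=F(\M')$.
\item For every $(j,Q)$-rule there is an easy $K$-armed problem on which every $\delta$-correct algorithm using this sampling rule has overhead at least $K^{1-\eps}$. This holds for all advice, all $\delta\le1/4$, and all stopping and recommendation rules.
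\end{enumerate}
\end{theorem}

By (a), a game that is a valid lower bound on $X$ is at most $K^\eps$ on some hard problem. A game that is a valid upper bound is at least $K^{1-\eps}$ on some easy problem. The same examples apply to regret minimisation.

\begin{corollary}\label{cor:regret}
In Theorem~\ref{th:main}(a), the problems can be chosen so that at every horizon $T\ge K$ the minimax expected regret is at most $K^\eps$ on $\M$ and at least $K^{1-\eps}$ on $\M'$.
\end{corollary}

Giving the algorithm a full description of $\M$ does not help, under standard assumptions.

\begin{theorem}\label{th:explicit}
Fix $\eps\in(0,1/2)$ and consider needle problems given by block descriptions with blocks of at most $15/\eps$ arms. Distinguishing easy from hard problems is PSPACE-complete. Moreover, unless PSPACE equals the polynomial hierarchy, for every $C$ there are such easy problems with arbitrarily large $K$ on which the following holds. Every $\delta$-correct algorithm whose first $K$ pulls are computed by a randomised circuit of size $K^C$ has overhead at least $K^{1-\eps}$, even if the circuit is designed for that problem and that $\delta$.
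\end{theorem}

\section{Matching Algorithms}

We now give upper bounds at the two ends of the hierarchy. The proofs use standard tools and are in Appendix~\ref{app:alg}.

\subsection{One move: best response}

\begin{proposition}\label{prop:br}
Let $K\ge2$ and $\M\subseteq\{1/4,1/2,3/4\}^K$, and let $i^*$ be any non-constant query. Given membership in $\M$, evaluation of $i^*$ and a best-response oracle, one $\delta$-correct algorithm achieves
\[
\ex_\vmu[\tau]=O\!\left(\frac{\ln(1/\delta)}{D_\vmu}+K\ln K\right)\qquad\text{for all }\vmu\in\M,
\]
with a universal constant.
\end{proposition}

\noindent\textbf{Computational complexity:} $O(K^2\ln K)$ best-response calls in total, in expectation.

\medskip
Define the \emph{competitive ratio} of a method as the largest ratio, over $K$-armed best arm problems with these three means, between its worst-case sample complexity and the optimal one.

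\begin{corollary}\label{cor:price}
Let $\alpha\in[0,1]$ and $\delta=\frac14e^{-K^\alpha}$. Let $1\le j\le K^{o(1)}$ and $K^3\le Q\le2^{K^{o(1)}}$. The best competitive ratio of a $\delta$-correct method that samples by a $(j,Q)$-rule is $K^{1-\alpha\pm o(1)}$.
\end{corollary}

\begin{proof}
Since $D_\vmu\le1$, Proposition~\ref{prop:br} and \eqref{eq:game} give the ratio $O(K^{1-\alpha}\ln K)$. For every $\eps\in(0,1/2)$ and large $K$, Theorem~\ref{th:main}(b) gives a ratio of at least $K^{1-\eps}/O(K^\alpha+K^\eps)$.
\end{proof}

\subsection{Polynomially many moves}

\begin{proposition}\label{prop:deep}
Given membership queries to a needle problem, space $K^{O(1)}$ suffices to compute an integer $S$ with
\[
\frac{S-1}{8}\le X(\M,\delta)\le25S\qquad\text{for all }\delta\le1/4,
\]
and to run a sampling rule that pulls the best arm within $S$ pulls with probability at least $1/4$. Hence $S$ is the value of a $(K^{O(1)},K^{O(1)})$-game, and a $(K^{O(1)},K^{O(1)})$-rule attains overhead at most $25S$.
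\end{proposition}

\noindent\textbf{Computational complexity:} polynomial space. Some complexity assumption is therefore necessary in the second part of Theorem~\ref{th:explicit}.

\section{Conclusion}

A game with two moves determines the sample complexity as $\delta\to0$. At finite confidence, a description valid for all structures needs polynomially many moves. Below that level, stronger oracles do not improve the exponent of the worst-case competitive ratio.

Our hard structures are built for the purpose, and the results say nothing against sharp bounds for linear, convex or unstructured models. They show that such bounds must use a property of the structure beyond a tractable Pure Exploration Game. Theorem~\ref{th:main} also does not cover quantities that optimise over arbitrary priors on $\M$, although by Theorem~\ref{th:explicit} any accurate quantity is PSPACE-hard to compute. It remains open to find the exact polynomial number of moves, and the widest natural class of structures for which a bounded number suffices.

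\appendix

\section{Search and Verification}\label{app:search}

We prove Lemma~\ref{lem:search}. We use two facts from \cite{KCG16}. First, $\kl(\delta,1-\delta)\ge\ln\frac1{2.4\delta}$. Second, if a $\delta$-correct algorithm pulls arm $k$ a total of $N^k$ times and $i^*(\vlambda)\ne i^*(\vmu)$, then
\begin{equation}\label{eq:com}
\sum_k\ex_\vmu[N^k]\,d(\mu^k,\lambda^k)\ge\kl(\delta,1-\delta).
\end{equation}

\paragraph{Part (a).}
Let $B=\lceil\log_3(6s/\delta)\rceil$ and proceed in phases. In each phase, run the given rule afresh for $s$ pulls, then test in turn each target that it pulled. A test samples the target until the number of new ones minus the number of new zeros reaches $-1$ or $B$. At $-1$ it rejects the target. At $B$ the algorithm stops and recommends it.

Let $R$ denote this random walk. For a wrong target $3^R$ is a martingale and the drift is $-1/2$. The test accepts with probability at most $3^{-B}$ and takes at most $2$ pulls on average. For the best arm $3^{-R}$ is a martingale, so the test rejects with probability at most $1/3$.

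Each phase thus ends the run with probability at least $1/6$, and there are at most $6$ phases on average. The error probability is at most $6s3^{-B}\le\delta$. The final positions of the tests of the best arm sum to at most $B$, so by Wald's identity these tests take at most $2B$ pulls on average. Hence $\ex_\vmu[\tau]\le18s+2B$. As $2B\le2+\ln(6s/\delta)/D$, the overhead is at most $18s+2+\ln(14.4s)/D\le25s$.

\paragraph{Part (b).}
Fix $\vmu$ and assume $\ex_\vmu[\tau]<\infty$. There are at least two wrong targets. One of them, say $k$, receives at most half of the expected pulls of wrong targets. Apply \eqref{eq:com} to a model with best arm $k$. Only $k$, the best arm of $\vmu$ and the hints contribute, and both $d(1/2,1/4)$ and $d(1/4,1/2)$ are below $D/2$. Thus
\[
\kl(\delta,1-\delta)\le D\,\ex_\vmu[N^*]+\tfrac D2\ex_\vmu[\tau-N^*]=D\,\ex_\vmu[\tau]-\tfrac D2\ex_\vmu[\tau-N^*].
\]

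\paragraph{Part (c).}
Let $\vmu'$ be $\vmu$ with the means of the best pair exchanged. The two models give the same law to everything before time $\theta$, and any answer is wrong for one of them. Hence $\pr_\vmu(\tau<\theta)\le2\delta\le1/2$. With probability at least $1/4$ we then have $s<\theta\le\tau$, which implies $\tau-N^*\ge s$. Apply (b). \qed

\section{The Embedding}\label{app:embed}

We prove Theorem~\ref{th:embed}. Let $t$ be the least power of two with $t\ge2/\eps$. Let $m=2^\kappa$ be the largest power of two with $m\le K^{1-\eps/4}$. The exponents hidden in $n^{O(1)}$ below depend only on $t$, and $c_0$ is chosen last.

We first modify $A$ so that it also accepts every play in which all coins are zero. Then accepted plays exist, and the value rises by at most $2^{-n}$. The two cases become $\val(A)\le1/2$ and $\val(A)=1$.

\subsection{Row codes}

A \emph{row code} is a circuit that maps a bit $b$, some auxiliary bits and a list of plays to a row of $g\ge2$ \emph{cells}. Cells are bit strings of a common length. Let $G_b$ be the set of rows obtained from the bit $b$, any auxiliary bits and any accepted plays.

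The code has \emph{margin} $\gamma$ if there are functions $\varphi_1,\dots,\varphi_g$, from all strings of that length to $[-1,1]$, such that
\[
(-1)^b\,\frac1g\sum_{c=1}^g\varphi_c(y_c)\ge\gamma\qquad\text{for }b\in\{0,1\}\text{ and all }y\in G_b .
\]
It is \emph{$t$-private} if there are distributions on $G_0$ and on $G_1$ under which every set of at most $t$ cells has the same joint law.

\begin{lemma}\label{lem:rows}
There is a row code, independent of $A$ and constructible in time $n^{O(1)}$, that has margin $\gamma=n^{-O(1)}$ if $\val(A)\le1/2$ and is $t$-private if $\val(A)=1$.
\end{lemma}

\begin{proof}
\emph{One private cell.} For a play, write $z_i=(x_1,r_1,\dots,x_i,r_i)$ and $u_i=(z_{i-1},x_i)$. The code has $2n$ cells, indexed by $(i,e)\in[n]\times\{0,1\}$. Cell $(i,e)$ contains $(u_i,r_i\oplus be)$, padded with zeros.

If $\val(A)=1$, let Merlin follow a strategy that always wins, against fair coins. Then $r_i$ is uniform and independent of $u_i$, so the law of each cell does not depend on $b$.

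Suppose that $\val(A)\le1/2$. Let $V$ denote Merlin's optimal acceptance probability from a position, and give a cell $(u,r)$ the score $V(u,r)-V(u)\in[-\frac12,\frac12]$, ignoring the padding. If $b=1$, the two scores of each round cancel. If $b=0$, then $V(u_i)\le V(z_{i-1})$ shows that the average score is at least
\[
\frac1n\sum_{i=1}^n\big(V(z_i)-V(z_{i-1})\big)=\frac{1-\val(A)}n\ge\frac1{2n}.
\]
Subtracting $1/(4n)$ from the score gives margin $1/(4n)$.

\emph{Doubling.} Take a code with $g$ cells that has margin $\gamma$ in the first case and is $t'$-private in the second. We build one with margin $\gamma^2/2$ and privacy $2t'$. Let $q$ be the least prime with $q\ge\max\{g^2,4/\gamma^4\}$, and fix an injection $\iota:[g]^2\to\mathbb F_q$.

The new code takes an auxiliary bit $\beta$. From separate inputs it forms rows $Y^p\in G_\beta$ and $Z^{p'}\in G_{\beta\oplus b}$ for all $p,p'\in\mathbb F_q^2$. Whenever
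\begin{equation}\label{eq:inc}
p_2+p'_2-p_1p'_1=\iota(c,c'),
\end{equation}
it has a cell containing $(Y^p_c,Z^{p'}_{c'})$, with score $\varphi_c(Y^p_c)\varphi_{c'}(Z^{p'}_{c'})$. There are $q^3$ cells for each $(c,c')$, and at most one cell for each $(p,p')$.

For the margin, fix $(c,c')$ and let $E$ be the $0/1$ matrix of the relation \eqref{eq:inc}. Its rows and columns sum to $q$. Two distinct rows $p,\tilde p$ share exactly one entry equal to $1$ if $p_1\ne\tilde p_1$, and none otherwise. So $EE^\top=qI+\bm1\bm1^\top-P$, where $P_{p,\tilde p}=\mathbb I\{p_1=\tilde p_1\}$ is positive semidefinite. Therefore $\|E^\top f\|\le\sqrt q\,\|f\|$ for $f\perp\bm1$. For vectors $f,f'$ with entries in $[-1,1]$ and averages $\bar f,\bar f'$, it follows that
\[
\big|q^{-3}f^\top Ef'-\bar f\bar f'\big|\le q^{-1/2}\le\gamma^2/2 .
\]
Apply this with $f(p)=\varphi_c(Y^p_c)$ and $f'(p')=\varphi_{c'}(Z^{p'}_{c'})$, then average over $(c,c')$. The average new score is within $\gamma^2/2$ of the product of the average scores of the $Y$'s and the $Z$'s. That product has sign $(-1)^b$ and magnitude at least $\gamma^2$.

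For privacy, draw $\beta$ uniformly, then draw all rows independently from the private distributions. Consider at most $2t'$ cells. We cannot have both $t'+1$ of them sharing $p$ and $t'+1$ sharing $p'$, because two such groups have at most one cell in common. So either every $Y^p$ or every $Z^{p'}$ is seen in at most $t'$ cells. In the first case the visible part of the $Y$'s is independent of $\beta$ and of the $Z$'s, which are drawn using the uniform bit $\beta\oplus b$. The joint law therefore does not depend on $b$. The second case is symmetric.

Each doubling increases the size and the inverse margin polynomially. We apply it $\log_2t$ times.
\end{proof}

\subsection{Shuffled arrays}

Consider the following circuit. It computes $m$ rows with $m$ separate copies of the code. It then passes each of the $g$ columns through a Bene\v{s} network \cite{Ben64}. This network has $O(m\log m)$ switches, each exchanging two cells or not according to a control bit, and it realises every permutation of the column. The output is an $m\times g$ array $Y$ of cells.

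We express this computation as a system of constraints $\Phi_b$. Its \emph{visible} variables are the bits of $Y$. Its \emph{hidden} variables are the wires of the circuit, including the inputs. There is one constraint for each gate, one fixing the first input of each encoder to $b$, one constraint $A(z)=1$ for each input play, and one equating each visible bit with its output wire.

Using gates of fan-in two and copy gates, we ensure that every hidden variable occurs at most three times. Every visible bit occurs once. Apart from the constraints $A(z)=1$, each constraint involves at most three variables. The number $W$ of hidden variables does not depend on $b$, and $m\le W\le n^{O(1)}m\log m$.

If $A$ is given by a circuit, we replace each constraint $A(z)=1$ by the gates of that circuit and a constraint fixing its output. All constraints then involve at most three variables. This is the variant mentioned in Theorem~\ref{th:embed}, and the arguments below apply to both versions.

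\begin{lemma}\label{lem:robust}
If $\val(A)\le1/2$, any assignment that violates at most $\nu$ constraints of $\Phi_b$ satisfies
\[
(-1)^b\sum_{i=1}^m\sum_{c=1}^g\varphi_c(Y_{i,c})\ge\gamma mg-2g\nu .
\]
\end{lemma}

\begin{proof}
Each constraint belongs to one encoder, one switch or one output cell. Call such a part faulty if one of its constraints is violated. We follow the signed total score through the circuit. A correct encoder contributes at least $\gamma g$, and a faulty one at least $-g\ge\gamma g-2g$. Correct switches and output cells preserve the total. A faulty one changes it by at most $4\le2g$.
\end{proof}

\subsection{Vaults}

Index the hidden variables by $v\in\mathbb Z_W$. A \emph{vault} has a \emph{slot} for each $(\ell,v)\in\{0,\dots,t\}\times\mathbb Z_W$, and each slot holds three bits. A slot is \emph{clean} if its three bits are equal.

Given a \emph{seed} $\sigma\in\mathbb Z_W^{t+1}$, the slots of variable $v$ are $(\ell,v+\sigma_\ell)$ for $0\le\ell\le t$. We read the $e$-th occurrence of $v$ as the parity of the $e$-th bits of these slots.

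A \emph{clue} consists of an array $Y$ and two vaults, numbered $0$ and $1$. Let $H_b(\sigma)$ be the set of clues such that
\begin{enumerate}[nosep]
\item every constraint of $\Phi_b$ holds when hidden variables are read from vault $b$ with seed $\sigma$, and
\item every slot of vault $1-b$ is clean.
\end{enumerate}
This set is non-empty, because accepted plays exist. Vault $b$ is not required to be clean, so each bit of the clue takes part in at most one condition. In the circuit variant, $H_b(\sigma)$ is therefore a product set with blocks of at most $3(t+1)\le15/\eps$ bits.

\begin{lemma}\label{lem:read}
Let $\val(A)\le1/2$, and let $U_0,U_1$ be the numbers of unclean slots in the two vaults. Then
\[
\Lambda=\sum_{i,c}\varphi_c(Y_{i,c})+6g(U_0-U_1)
\]
satisfies $(-1)^b\Lambda\ge\gamma mg$ on $H_b(\sigma)$, for every seed $\sigma$.
\end{lemma}

\begin{proof}
Assign to each hidden variable the parity of the first bits of its slots in vault $b$. If these slots are clean, all occurrences of the variable are read as that value. Each slot belongs to one variable, so the assignment violates at most $3U_b$ constraints. Apply Lemma~\ref{lem:robust} and use $U_{1-b}=0$.
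\end{proof}

\subsection{The bandit problem}

There are $m$ pairs of targets, indexed by addresses $a\in\{0,1\}^\kappa$. There are $\kappa$ clues, with one hint arm for each of their bits. The bits $0$ and $1$ are represented by the means $1/4$ and $1/2$. A model of $\M_A$ is obtained by choosing an address $a$, a best arm in pair $a$, a seed $\sigma$, and for each $i\le\kappa$ an $i$-th clue in $H_{a_i}(\sigma)$.

This uses $n^{O(1)}m\log^2m$ arms, which is at most $K$ if $c_0$ is small and $K$ is large. We add hints of constant mean $1/4$ to reach exactly $K$. The result is a paired needle problem.

To decide membership we try all $W^{t+1}=K^{O(1)}$ seeds, and for each seed we evaluate at most $K$ constraints $A(z)=1$. This proves (iii). In the circuit variant, each choice of best arm and seed gives a product set, and listing these gives the block description.

\subsection{When Merlin is likely to lose}

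We prove (i). The statistic $\Lambda$ does not involve the seed. It is a sum of $mg+2(t+1)W$ terms, each bounded by $6g$ in absolute value and determined by one cell or one slot. By Lemma~\ref{lem:read}, a uniformly chosen term of the $i$-th clue has a mean of sign $(-1)^{a_i}$ and of magnitude at least $1/(n^{O(1)}\log m)$.

By Hoeffding's inequality, $(n\log K)^{O(1)}$ random terms per clue determine all $\kappa$ signs with probability at least $3/4$. With $O(\log K)$ pulls per bit, all the bits needed are read correctly with probability at least $3/4$. We then pull both arms at the decoded address. For small $c_0$ and large $K$, the total number of pulls is at most $K^\eps/25$.

\subsection{When Merlin always wins}

We prove (ii) by drawing a random model. Choose the address $a$, the best arm in that pair and the seed $\sigma$ uniformly. Build each clue $i$ independently, as follows.

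Draw $m$ independent rows from the private distribution on $G_{a_i}$, and shuffle each column by an independent uniform permutation. Fix values of the hidden variables that satisfy $\Phi_{a_i}$ for this array. Split each hidden variable into $t+1$ bits, uniform subject to having the right parity, and write each of them three times in its slot of vault $a_i$. Fill each slot of the other vault with an independent uniform bit, written three times.

Fix the internal randomness of the sampling rule, and one uniform variable per round from which the reward is generated. Treating every target as having mean $1/4$ does not change $\theta$. The first $s$ rounds then form a deterministic decision tree that makes at most $s$ queries to the clues and lists at most $s$ addresses. We must bound the probability that $a$ is listed.

We let each query reveal a whole slot or a whole cell, and omit repeated queries. For a cell we also reveal its \emph{origin}, which is the index of its row before shuffling. We now modify the experiment twice. Both steps use the same observation: if two laws agree on every outcome outside a set, their total variation distance is at most the probability of that set under either law.

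\paragraph{Removing the vaults.}
Replace all vaults by independent, uniformly random clean vaults. Call a transcript \emph{safe} for $\sigma$ if it does not contain all $t+1$ slots of any variable in any vault. Any $t$ shares of a variable are independent and uniform. So, conditionally on $a$, $\sigma$, the rows and the permutations, a safe transcript has the same probability before and after the replacement.

After the replacement, $\sigma$ is independent of the transcript. Any $t+1$ slots with distinct first coordinates belong to a single variable with probability $W^{-t}$. The transcript is therefore unsafe with probability at most $s^{t+1}W^{-t}$.

\paragraph{Removing the address.}
Next, draw all rows from the private distribution on $G_0$, regardless of $a$. Call a transcript \emph{sparse} if no $t+1$ of its cells come from the same clue and have the same origin. Given $a$, the probability of a transcript is a product of factors for the vaults, the permutations and the individual rows. By $t$-privacy, it is unchanged if the transcript is sparse.

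Given the past, the origin of a new cell is uniform among the values not yet seen in its column. There are at least $m-s\ge m/2$ of these for large $K$. The transcript therefore fails to be sparse with probability at most $s^{t+1}(2/m)^t$.

\paragraph{Putting things together.}
In the last experiment the transcript is independent of $a$, so $a$ is listed with probability at most $s/m$. We have $W\ge m$, $s/m=O(K^{-3\eps/4})$ and $t\eps\ge2$. In the original experiment, therefore,
\[
\pr(\theta\le s)\le\frac sm+2s\Big(\frac{2s}m\Big)^t=O\big(K^{-3\eps/4}+K^{-1/2}\big).
\]
This is at most $1/8$ for large $K$, and some model in the support has probability at most the average. \qed

\section{The Circuit Lower Bound}

We prove Lemma~\ref{lem:circuit}. Set
\[
J=\lfloor\log_2L\rfloor+1,\qquad\Gamma=2^{6J},\qquad\eta=\frac1{8Jh},\qquad p=\frac{\eta}{32L(J+1)}.
\]

\subsection{The game tree and its flags}

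A \emph{stage} is a complete $\Gamma$-ary tree with $2J+1$ levels of internal nodes. The levels belong alternately to Merlin and Arthur, starting and ending with Merlin. Our game tree has a Merlin node at the top, with $\Gamma$ children. Below it come $h$ layers of stages: each child of the top node, and each leaf of a stage outside the last layer, is the root of a stage.

A $\Gamma$-ary move takes $6J$ binary rounds, in which the moves of the other player are ignored. The game thus takes $6J(1+h(2J+1))\le20h(\log_2L)^2$ rounds for large $L$, and we ignore any further rounds. An assignment of bits to the leaves defines a table, so we may view the circuit as a circuit on the leaves.

We place random \emph{flags} within the stages. Independently, each child of a Merlin node receives the flag $0$ with probability $1-p$, and each child of an Arthur node receives the flag $1$ with probability $\eta$. The children of the top node receive no flag. We give them arbitrary labels $y_1,\dots,y_\Gamma\in\{0,1\}$. Every lower node is labelled by its flag if it has one, and by the label of its parent otherwise. The labels of the leaves define a table $A_y$.

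Call the flags \emph{good} if every Merlin node has an unflagged child and every Arthur node has at most $2\eta\Gamma$ flagged children. A given node fails with probability at most $\max\{e^{-p\Gamma},e^{-\eta\Gamma/3}\}$. For large $L$ we have $p\ge L^{-3}$ and $\Gamma\ge L^6$, and there are at most $2^{L^2}$ internal nodes. So the flags are good with probability at least $1-2^{L^2}e^{-L^3}\ge1/2$.

Suppose that they are good. A Merlin node with label $1$ has a child with label $1$, and all children of an Arthur node with label $1$ have label $1$. Hence every node with label $1$ has value $1$. All children of a Merlin node with label $0$ have label $0$, and so does at least a fraction $1-2\eta$ of the children of an Arthur node with label $0$. Hence every node with label $0$ has value at most $2\eta Jh=1/4$. We conclude that
\begin{equation}\label{eq:or}
\val(A_{\bm0})\le1/4,\qquad\val(A_y)=1\quad\text{for }y\ne\bm0 .
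\end{equation}

\subsection{A switching lemma}

Consider the flags $\rho$ of one layer of stages. A leaf of this layer takes the value of the lowest flag on its path, excluding the root of its stage. If there is no such flag, the leaf is \emph{free} and equals the label of that root. Thus $\rho$ turns a function of the leaves into a function of the root labels.

\begin{lemma}\label{lem:switch}
Take a DNF on the leaves with at most $L$ literals per term. With probability at least $1-8^{-L}$, the resulting function of the root labels has a decision tree of depth at most $L$.
\end{lemma}

\begin{proof}
Discard contradictory terms and order the others. Consider the following decision tree. It finds the first term that is not falsified by $\rho$ and the root labels queried so far. If there is none, it outputs $0$. If all leaves of that term are determined, it outputs $1$. Otherwise it queries the roots above the undetermined leaves of the term, and repeats.

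Suppose that some path makes more than $L$ queries, and fix one. Let $T_1,T_2,\dots$ be the terms that cause queries along it. The sets of stages queried for different terms are disjoint. In the stages queried for $T_i$, we add flags that make the undetermined literals of $T_i$ true. We use two kinds of \emph{edit}.
\begin{enumerate}[nosep]
\item For each undetermined negative literal, put the flag $0$ on its leaf.
\item Let $U$ be the set of leaves of the undetermined positive literals. While $U$ is non-empty, choose an Arthur node $v$ that has exactly one child $u$ with descendants in $U$. Put the flag $0$ on $v$ and the flag $1$ on $u$, and remove the descendants of $u$ from $U$.
\end{enumerate}
The node $v$ exists, since otherwise $|U|\ge2^J>L$. The removed leaves take the value $1$, and the remaining leaves of $U$ stay free. Each edit takes place on the path of a currently free leaf, so the edited nodes and their ancestors in the stage had no flag. Hence an edit never changes the value of a leaf that was already fixed.

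Let $\rho^*$ be the final flags and $N$ the number of edits. Every queried stage is edited, so $N>L$. The two kinds of edit divide the probability of the flags by $\frac p{1-p}$ and $\frac{p(1-\eta)}{(1-p)\eta}$ respectively. Both are at most $p/\eta$, so
\[
\pr(\rho)\le(p/\eta)^N\,\pr(\rho^*).
\]

For each edit, record four things: the position in $T_i$ of a literal that it satisfies; the level of $v$, or the fact that the edit is of the first kind; the label of the root of its stage on our path; and whether it is the last edit for $T_i$. There are at most $4L(J+1)$ possibilities per edit.

This record and $\rho^*$ determine $\rho$. Indeed, suppose that we have undone the edits for $T_1,\dots,T_{i-1}$ and substituted the recorded labels of their stages. Every term before $T_i$ is then falsified, because edits preserve fixed values, and $T_i$ is satisfied. This identifies $T_i$, and the record tells us which flags to remove next.

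Summing over records, the probability of a long path is at most
\[
\sum_{N>L}\big(4L(J+1)\,p/\eta\big)^N=\sum_{N>L}8^{-N}\le8^{-L}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:circuit}}

Reveal the flags layer by layer, from the bottom. We maintain that after $i$ layers, every gate of height at most $i$ has a decision tree of depth at most $L$ in the remaining variables. This holds for the inputs. An OR of such trees is a DNF with at most $L$ literals per term, and an AND is the negation of one, so Lemma~\ref{lem:switch} applies to each gate of the next height. Trees for lower gates do not grow when variables are fixed or identified.

The total failure probability is at most $2^L8^{-L}<1/2$. Hence there are good flags for which every gate is a decision tree of depth at most $L$ in $y_1,\dots,y_\Gamma$.

Take the output that indicates the level set containing $A_{\bm0}$. Since $\Gamma>L$, its tree leaves some $y_i$ unread on input $\bm0$. Setting that variable to $1$ gives $y\ne\bm0$ with $\Psi(A_y)=\Psi(A_{\bm0})$. Equation~\eqref{eq:or} finishes the proof. \qed

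\section{Sample Complexity Proofs}\label{app:main}

\subsection{Proof of Theorem~\ref{th:main}}

Take $c=c_0/4$. We will apply Lemma~\ref{lem:circuit} with $L=Q^3$ and $h=j+O(1)$. Its hypothesis on $n$ holds for large $K$, because $20h(3j)^2=O(K^{3c_0/4})$. Note that $Q$ eventually exceeds every fixed power of $K$.

\paragraph{Games are shallow circuits.}
Fix a $(j,Q)$-game $F$. Its payoffs take at most $2^{(j+1)Q}$ values. By Theorem~\ref{th:embed}(iii), each payoff on $\M_A$ is computed by a decision tree of depth $QK^{O(1)}$ in the entries of $A$. So the event that it is at least $v$ is a DNF with $2^{QK^{O(1)}}$ terms. Replacing max by OR and min by AND gives a circuit of depth $j+2$ for the event $F(\M_A)\ge v$.

Combining consecutive thresholds gives all the events $F(\M_A)=v$. The same construction applies to the subgame after any first move. Comparing subgames gives all the events ``$y_1$ is the lexicographically first optimal move''. Together these circuits have depth $j+O(1)$ and at most $2^{Q^2}$ gates.

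\paragraph{Part (a).}
Lemma~\ref{lem:circuit}, applied to $\Psi(A)=F(\M_A)$, gives tables with $\val(A)\le1/4$, $\val(A')=1$ and $F(\M_A)=F(\M_{A'})$. By Theorem~\ref{th:embed} and Lemma~\ref{lem:search}, $\M_A$ is easy and $\M_{A'}$ is hard.

\paragraph{Part (b).}
Fix a $(j,Q)$-rule. Let $\vmu$ range over the at most $3^K$ mean vectors of needle form with the given targets. A \emph{tape} specifies the internal randomness of the rule and the uniform variables that generate its rewards.

There are $2^{4^n}$ tables and $2^Q$ advice strings. By Hoeffding's inequality and a union bound, there is a list of $R=O(4^n+Q+K)$ tapes with the following property. For every table, advice and $\vmu$, the fraction of listed tapes on which $\theta\le s$ is within $1/32$ of $\pr_\vmu(\theta\le s)$.

For fixed advice, $\vmu$ and tape, the first $s\le K$ rounds depend on $A$ only through the solutions of at most $Q$ games. The event $\theta\le s$ is thus an OR, over at most $2^{Q^2}$ sequences of solutions, of the AND of the events that these solutions are the true ones. It has a circuit of depth $j+O(1)$ and size $2^{O(Q^2)}$.

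By \cite{AB84}, some circuit of constant depth and size $R^{O(1)}$ on $R$ bits accepts if the fraction of ones is at least $7/32$ and rejects if it is at most $5/32$. Apply it across the tapes. We obtain a test that accepts if $\pr_\vmu(\theta\le s)\ge1/4$ and rejects if $\pr_\vmu(\theta\le s)\le1/8$.

Let $\Psi(A)=1$ if there is an advice string for which the test accepts for all $\vmu\in\M_A$, and $\Psi(A)=0$ otherwise. This function has a circuit of depth $j+O(1)$ with at most $2^{Q^3}$ gates. By Theorem~\ref{th:embed}(ii), $\Psi(A)=0$ whenever $\val(A)=1$. By Lemma~\ref{lem:circuit}, $\Psi(A)=0$ also for some table with $\val(A)\le1/4$.

The problem $\M_A$ is easy. Yet for every advice it contains a model with $\pr_\vmu(\theta\le s)<1/4$. By Lemma~\ref{lem:search}(c), the overhead is at least $s/8\ge K^{1-\eps}$. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

All gaps lie between $1/4$ and $1/2$. On $\M_A$, run the algorithm of Appendix~\ref{app:search} with the rule of Theorem~\ref{th:embed}(i) and $B=\infty$. There are still at most $6$ phases on average, so suboptimal arms receive at most $18K^\eps/25$ pulls in expectation. On $\M_{A'}$, Theorem~\ref{th:embed}(ii) gives every algorithm a model with expected regret at least $\frac78\cdot\frac s4\ge K^{1-\eps}$. \qed

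\subsection{Proof of Theorem~\ref{th:explicit}}

The interactive proof for PSPACE can be taken to have public coins and perfect completeness \cite{Sha92,She92}. Send its messages one bit at a time, with ignored moves in between. From a quantified Boolean formula we then compute, in polynomial time, a circuit $A$ with $\val(A)=1$ if the formula is true and $\val(A)\le1/4$ if it is false.

Choose $K$ polynomial in the length of the formula, so that $n$ exceeds the number of rounds and the number of gates. Theorem~\ref{th:embed} produces a block description of a hard problem in the first case and of an easy problem in the second. This proves PSPACE-hardness. Membership in PSPACE follows from Proposition~\ref{prop:deep}.

Suppose that the second claim fails for some $C$. By Lemma~\ref{lem:search}(c), every sufficiently long false formula then admits a sampling circuit of size $K^C$ with $\pr_\vmu(\theta\le s)>1/4$ for all $\vmu\in\M_A$. For a true formula, every circuit has probability at most $1/8$ on some model. Given the circuit and the model, these two probabilities can be distinguished within the polynomial hierarchy \cite{Sto83}. Adding the quantifiers ``there is a circuit'' and ``for all models'' places a PSPACE-complete problem in that hierarchy. \qed

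\section{Algorithms}\label{app:alg}

\subsection{Proof of Proposition~\ref{prop:br}}

Rounding the average of $N$ pulls to the nearest of the three means gives a wrong value with probability at most $2e^{-N/32}$. Divergences between distinct means lie in $[1/8,1]$. Hence $1/(8K)\le D_\vxi\le1$ for all $\vxi\in\M$. Repeat the following phase.
\begin{enumerate}[nosep]
\item Pull each arm $\lceil32\ln(4K^2)\rceil$ times and round the averages to a vector $\vxi$. If $\vxi\notin\M$, start a new phase.
\item Compute $\w$ with $D_\vxi(\w)\ge D_\vxi/2$. Exponential weights against best response solves the game to precision $1/(16K)$ in $O(K^2\ln K)$ calls \cite{FS99}, which suffices.
\item Pull each arm $k$ afresh $\lceil32(w^k\ln(2/\delta)/D_\vxi(\w)+\ln(8K))\rceil$ times. If the new averages round to $\vxi$, stop and answer $i^*(\vxi)$.
\end{enumerate}
Step 1 gives $\vxi=\vmu$ with probability at least $1-1/(2K)$, and step 3 then stops with probability at least $3/4$. So there are at most two phases on average.

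If $i^*(\vxi)\ne i^*(\vmu)$, the arms where $\vxi$ and $\vmu$ differ have total weight at least $D_\vxi(\w)$. All of them must be rounded wrongly for step 3 to stop, which has probability at most $\delta/2$. The algorithm is therefore $\delta$-correct.

A phase with $\vxi=\vmu$ takes $O(\ln(1/\delta)/D_\vmu+K\ln K)$ pulls. Any other phase takes $O(K\ln(K/\delta))$ pulls and occurs with probability at most $1/(2K)$. The bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:deep}}

Fix a budget $s\le K$. For a deterministic sampling rule $\pi$, let $u(\pi,\vmu)$ be the probability that it pulls the best arm within $s$ pulls. For $i=1,\dots,32K$, let $\pi_i$ maximise
\[
\sum_{\vmu\in\M}\omega_i(\vmu)\,u(\pi,\vmu),\qquad\text{where}\quad\omega_i(\vmu)=\prod_{i'<i}\Big(1-\tfrac14u(\pi_{i'},\vmu)\Big).
\]
Say that $s$ \emph{succeeds} if the uniform mixture of the $\pi_i$ has success probability at least $1/4$ on every model.

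Suppose that some randomised rule has success probability at least $1/2$ on every model. Then the total weight is multiplied by at most $7/8$ at each step. Since $(3/4)^u\le1-u/4$ on $[0,1]$, every $\vmu$ satisfies
\[
(3/4)^{\sum_iu(\pi_i,\vmu)}\le3^K(7/8)^{32K}.
\]
This gives $\sum_iu(\pi_i,\vmu)\ge8K$, so $s$ succeeds. In particular $s=K$ succeeds. Let $S$ be the least budget that succeeds. Lemma~\ref{lem:search}(a) gives $X(\M,\delta)\le25S$.

Conversely, take a $\delta$-correct algorithm with overhead $x$. By Lemma~\ref{lem:search}(b) and Markov's inequality, with probability at least $1/2$ it is correct and $\tau-N^*\le8x$. Run it, and pull the recommended arm when it stops. On that event the best arm is pulled within $8x+1$ pulls. Hence $S\le8x+1$.

All weights and probabilities above are dyadic rationals with $K^{O(1)}$ bits. The next arm of $\pi_i$ after a given history is found by depth-first backward induction, with fixed tie-breaking. This enumerates the models and recomputes the earlier rules recursively when they are needed. The recursion has polynomial depth and each call uses polynomial space. The set of targets is also found by enumerating the models.

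Finally, the standard simulation of space by alternation \cite{CKS81} turns this computation into a game. The maximiser announces the output and then successive midpoints of the run. The minimiser chooses which half to examine. The payoff checks the single step that remains, with at most one membership query, and equals the announced output if that step is valid and $-\infty$ otherwise. This game has polynomially many moves of polynomial length. \qed

\end{document}
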